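# The cost of an unknown error distribution in estimating residual variance under convex constraints

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The residual variance is to be estimated in a regression with a fixed design, the regression function being confined to an arbitrary convex class. For independent and identically distributed sub-Gaussian errors of unknown distribution, the minimax root mean squared error is shown to exceed its value for normal errors by at most a fixed power of $\log n$, uniformly over classes and designs. A version for random designs of known distribution holds with a logarithmic loss of sample size. Examples show that convexity, a tail condition and some logarithmic factor are all needed. The estimator comes from an existence argument. For symmetric convex classes and errors with only bounded fourth moments, a weighted residual sum of squares attains the cube root of the normal-theory risk, up to a logarithmic factor.

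*Some key words:* Convex constraint; Cumulant; Least favourable distribution; Minimax; Nonparametric regression.

## 1. INTRODUCTION

### 1·1. *The regression problem*

Suppose that $n\ge2$ responses follow the model

$$Y_i=g(t_i)+\varepsilon_i\quad(i=1,\dots,n),$$

with design points in an arbitrary space. Unless stated otherwise, the design is fixed and the errors are independent draws from a distribution $F$ with mean zero and variance $\sigma^2=v(F)$. The aim is to estimate $\sigma^2$ when $g$ is known only to lie in a nonempty class $\mathcal G$. For a fixed design we identify $g$ with its vector of values, and $\mathcal G$ with a subset of $\mathbb R^n$.

Buckley, Eagleson & Silverman (1988) took the errors to be normal and defined $\mathcal G$ by a bound on a quadratic roughness penalty. They found the minimax estimator among those of the form

$$Y^{\mathrm T}DY/\operatorname{tr}(D),\tag{1·1}$$

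with $D$ nonnegative-definite and zero on straight lines. Normality plays only a small part there, since the mean squared error of (1·1) involves just four moments of $F$.

Many other restrictions are convex without being quadratic. Examples are monotonicity and bounds on a Lipschitz constant, a total variation or a nuclear norm. For such classes (1·1) can fail completely. If the restriction is $\sum|g_i|\le n^{1/2}$, every estimator (1·1) has bias at least 1 at some vertex of the class, whereas a multiple of $n^{-1}\sum|Y_i|$ estimates $\sigma$ to order $n^{-1/2}$. The correct multiple, however, depends on the shape of $F$. We ask how much of the accuracy attainable over a convex class is owed to the assumption of normality.

### 1·2. *Estimating the variance with and without normality*

For some classes the answer can be read off from known rates. Over Hölder classes, Wang, Brown, Cai & Levine (2008) and Shen, Gao, Witten & Han (2020) prove lower bounds for normal errors and match them by differencing methods that need only moment conditions. Padilla (2024) applies differencing under a total variation constraint on a graph.

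Other methods depend on normality. Chatterjee (2015) treats a constraint in an arbitrary norm by comparing the norm of the data with that of a normal vector. Kotekal (2024) shows that, under normal errors, mere boundedness of $g$ allows consistent estimation. The closest precedent for our question is Comminges, Collier, Ndaoud & Tsybakov (2021), who determine the rates for sparse $g$. There an unknown light-tailed distribution costs logarithmic factors, and an unknown heavy-tailed one can cost a power of $n$.

Such comparisons rest on calculating both risks. For a general convex class we have no formula for either, and we shall compare them directly. The conclusion is that, for every convex class and fixed design, normal errors are least favourable among identically distributed light-tailed errors, to within a power of $\log n$. It is not assumed that $g$ itself can be estimated consistently.

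## 2. MAIN RESULTS

### 2·1. *Comparison of the minimax risks*

This section states and discusses the results; the proofs are in § 3. For a family $\mathcal F$ of error distributions, define

$$R_n(\mathcal G,\mathcal F)=\inf_{\hat\sigma^2}\ \sup_{g\in\mathcal G,\,F\in\mathcal F}\big[E\{\hat\sigma^2-v(F)\}^2\big]^{1/2},$$

the infimum being over all estimators. Three families of zero-mean distributions will be used:

(i) $\mathcal N$, the normal distributions with $1\le\sigma^2\le2$;

(ii) $\mathcal F_B$, all distributions on $[-B,B]$, where $B\ge1$;

(iii) $\mathcal E_{\alpha,s}$, all distributions with $E\exp(|\varepsilon/s|^\alpha)\le2$, where $\alpha,s>0$.

Put $k=\lceil\log n\rceil$, and let $\mathcal G^*$ be the set of convex combinations of $2k+1$ members of $\mathcal G$. Thus $\mathcal G^*=\mathcal G$ when $\mathcal G$ is convex. The letter $C$ denotes a constant that depends only on its subscripts, if any, and may change from line to line.

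**Theorem 2·1.** *For every fixed design and every convex class $\mathcal G$,*

$$R_n(\mathcal G,\mathcal F_B)\le CB^2(\log n)^9\,R_n(\mathcal G,\mathcal N),\tag{2·1}$$

$$R_n(\mathcal G,\mathcal E_{\alpha,s})\le C_{\alpha,s}(\log n)^{9+2/\alpha}\,R_n(\mathcal G,\mathcal N).\tag{2·2}$$

*If $\mathcal G$ is not convex, both inequalities hold with $\mathcal G^*$ on the right-hand side.*

The sub-Gaussian family $\mathcal E_{2,3}$ contains $\mathcal N$. For convex $\mathcal G$ we therefore have

$$1\le\frac{R_n(\mathcal G,\mathcal E_{2,3})}{R_n(\mathcal G,\mathcal N)}\le C(\log n)^{10},$$

so the two problems have the same polynomial rate along any sequence of convex classes and fixed designs. The last part of the theorem applies, for instance, to sparse vectors and low-rank matrices, where passing to $\mathcal G^*$ multiplies the sparsity or rank by at most $2k+1$.

A random design needs a separate statement, because conditioning on it would allow the least favourable $g$ to depend on the design points.

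**Theorem 2·2.** *Let the $t_i$ be independent draws from a known distribution, independent of the errors, and let $\mathcal G$ be a convex class of measurable functions. If $m=\lfloor n/(64k^3)\rfloor\ge1$, then*

$$R_n(\mathcal G,\mathcal F_B)\le CB^2(\log n)^6R_m(\mathcal G,\mathcal N),\qquad R_n(\mathcal G,\mathcal E_{\alpha,s})\le C_{\alpha,s}(\log n)^{6+2/\alpha}R_m(\mathcal G,\mathcal N).$$

The idea behind both theorems is as follows. Suppose that suitable priors on $g$ make two error distributions with different variances hard to tell apart. Imagine $2k$ replicates of the experiment, in half of which the two hypotheses change places, and combine them with positive weights. Convexity keeps the resulting regression function in $\mathcal G$. The weights can be chosen so that the error cumulants of orders $3,\dots,k$ agree under the two hypotheses while the variances still differ. A single independent perturbation then cancels those cumulants under both hypotheses. The errors are now almost exactly normal, so two normal variances must also be hard to tell apart. The replicates occur only in the proof; the estimator uses one set of data.

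Several ingredients are familiar. The weights act as a Richardson extrapolation. The perturbation exploits the instability of Cramér's decomposition theorem (Maloshevskii, 1968). The comparison of normal mixtures through moments follows Cai & Low (2011) and Wu & Yang (2020), and their discretization by moments follows Ghosal & van der Vaart (2001). The construction of estimators from tests is due to Le Cam (1973) and Birgé (1983).

### 2·2. *Two uses of the comparison*

Theorem 2·1 first turns upper bounds for normal errors into bounds for unknown errors. Let $\|\cdot\|$ be any nonzero seminorm with $\|x\|\le b|x|$, where $|x|$ is Euclidean length, and let $\mathcal G=\{g:\|g\|\le r\}$. With $Z$ a standard normal vector, a slight variant of Chatterjee's estimator gives

$$R_n(\mathcal G,\mathcal N)\le4(r+b)/E\|Z\|.\tag{2·3}$$

That estimator is generally inconsistent for other errors, since $E\|\varepsilon\|$ is not determined by $\sigma$. Nevertheless, by (2·2), some estimator attains (2·3) to within a factor $C(\log n)^{10}$ throughout $\mathcal E_{2,3}$.

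The theorem also yields lower bounds for normal errors. Suppose that $\mathcal G$ is closed and contains 0, and that a vector of $n$ independent draws from $F$ falls in $\mathcal G$ with probability at least $\frac12$. Such a vector may be regarded either as signal or as noise. Consequently

$$R_n(\mathcal G,\mathcal F)\ge8^{-1/2}v(F)\tag{2·4}$$

for any $\mathcal F$ containing $F$ and the point mass at zero. If $\mathcal G$ is also convex and $F\in\mathcal F_B$, then (2·1) gives

$$R_n(\mathcal G,\mathcal N)\ge v(F)/\{CB^2(\log n)^9\}.$$

Thus no moment-matching construction specific to the class is needed if logarithmic factors can be ignored.

### 2·3. *The role of the assumptions*

Three examples, verified in § 3·5, mark the limits of Theorem 2·1.

(a) *A logarithmic factor is needed.* For $\mathcal G=[-1,1]^n$ we have $R_n(\mathcal G,\mathcal F_1)\ge8^{-1/2}$, while $R_n(\mathcal G,\mathcal N)\le C(\log n)^{-1/2}$. Kotekal (2024) shows that the latter risk is $O(\log\log n/\log n)$, so the exponent 9 in (2·1) cannot be reduced below 1.

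(b) *Convexity cannot simply be dropped.* For $\mathcal G=\{-1,0,1\}^n$ we have $R_n(\mathcal G,\mathcal F_1)\ge8^{-1/2}$, while $R_n(\mathcal G,\mathcal N)\le Cn^{-1/2}$.

(c) *Fourth moments are not enough.* For $\mathcal G=\{g:\sum|g_i|\le n^{1/2}\}$ we have $R_n(\mathcal G,\mathcal N)\le Cn^{-1/2}$, while the risk over all errors with $E(\varepsilon^4)\le1$ is at least a constant multiple of $n^{-1/3}$.

The best exponent in (2·1) is not determined here. Theorems 2·1 and 2·2 do not cover errors whose distribution varies with $i$, or random designs of unknown distribution. Their proof uses a minimax theorem for tests and supplies no practical algorithm.

### 2·4. *A weighted residual sum of squares*

A weaker comparison holds under much weaker assumptions on the errors. It is attained by applying (1·1) to the residuals from a generalized least-squares fit:

$$\tilde\sigma^2=\inf_{h\in\mathcal G}(Y-h)^{\mathrm T}D(Y-h)/\operatorname{tr}(D).\tag{2·5}$$

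Yu & Bien (2019) similarly use the minimum value of the lasso criterion as a variance estimator.

**Theorem 2·3.** *Let the design be fixed, and let $\mathcal G$ be convex with $\mathcal G=-\mathcal G$. There is a nonzero nonnegative-definite matrix $D$, depending only on $\mathcal G$, for which*

$$\{E(\tilde\sigma^2-\sigma^2)^2\}^{1/2}\le C_\mu\{(\log n)^2R_n(\mathcal G,\mathcal N)\}^{1/3}$$

*whenever $g\in\mathcal G$ and the errors are independent, with mean zero, common variance $\sigma^2$ and fourth moments at most $\mu$. The errors need not be identically distributed.*

For a symmetric convex class, a polynomial rate under normality therefore implies a polynomial rate under a fourth moment condition. By example (c), no estimator can replace the exponent $\frac13$ by one greater than $\frac23$.

## 3. TECHNICAL DETAILS

### 3·1. *Preliminaries*

We first collect some standard facts and prove three lemmas. The central argument is in § 3·2, and §§ 3·3–3·5 deal with the theorems and examples. Throughout, $Z$ is a standard normal variable or vector, independent of everything else. Estimators may be randomized, since averaging over the randomization cannot increase mean squared error.

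The affinity $A(P,Q)=\int\min(dP,dQ)$ is the smallest sum of error probabilities of a test between $P$ and $Q$. We use the following minimax theorem (Kraft, 1955). Given two families of distributions dominated by a $\sigma$-finite measure, there is a randomized test whose two maximum error probabilities sum to $\sup A(P,Q)$, where $P$ and $Q$ range over finite mixtures from the respective families.

Let $P$ and $Q$ be distributions of the data obtained by mixing over $g\in\mathcal G$, with error distributions in $\mathcal F$ of variances $v_0$ and $v_1$. Since $(x-v_0)^2+(x-v_1)^2\ge\frac12(v_1-v_0)^2$,

$$R_n(\mathcal G,\mathcal F)\ge\tfrac12|v_1-v_0|\,A(P,Q)^{1/2}.\tag{3·1}$$

For a single $g$, normal errors with variances $1+n^{-1/2}$ and 1 give Kullback–Leibler divergence at most $\frac14$, and hence affinity above $\frac12$. For fixed and random designs alike, therefore,

$$R_n(\mathcal G,\mathcal N)\ge(8n)^{-1/2}.\tag{3·2}$$

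If $f$ has Lipschitz constant $L$ on $\mathbb R^n$, then (Ledoux, 2001), for $x>0$,

$$\operatorname{var}f(Z)\le L^2,\qquad \operatorname{pr}\{f(Z)-Ef(Z)\ge x\}\le\exp\{-x^2/(2L^2)\}.\tag{3·3}$$

**Lemma 3·1.** *Let each of $W$ and $W'$ be either bounded or normal with variance less than 1. Suppose that $E(W')=0$, $\operatorname{var}(W')\le1$ and*

$$\sum_{r\ge1}\{E(W^r)-E(W'^r)\}^2/r!\le1/(2n).\tag{3·4}$$

*If an event has probability $p$ for $n$ independent copies of $W'+Z$, it has probability at most $(ep)^{1/2}$ for $n$ independent copies of $W+Z$. The event may also involve variables that are independent of these copies and have the same distribution in both cases.*

*Proof.* Let $\varphi$ be the standard normal density. The density of $W+Z$ is $f(y)=\varphi(y)E\exp(Wy-\frac12W^2)$. The density $\tilde f$ of $W'+Z$ has the same form, so Jensen's inequality gives $\tilde f\ge e^{-1/2}\varphi$.

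For independent $W$ and $W'$ we have $\int f\tilde f/\varphi=E\exp(WW')$, and likewise for the two squared terms. Expanding the exponentials shows that $\int(f-\tilde f)^2/\varphi$ equals the sum in (3·4). Hence $\int(f-\tilde f)^2/\tilde f\le1/n$. The likelihood ratio for $n$ copies thus has second moment at most $(1+1/n)^n\le e$, and the Cauchy–Schwarz inequality completes the proof. □

The next lemma provides the weights. Put $\gamma=1/(4k^4)$.

**Lemma 3·2.** *For $k\ge2$ there are $a_1,\dots,a_k,b_1,\dots,b_k$ in $(0,1)$ such that*

$$\sum_j(a_j^2-b_j^2)=\gamma,\qquad\sum_j(a_j^r-b_j^r)=0\quad(1\le r\le k,\ r\ne2).$$

*Proof.* Let $Q(x)=T_k(2x-1)$, where $T_k$ is the Chebyshev polynomial, and let the $b_j$ be its zeros. On $[0,1]$ we have $|Q|\le1$, and $Q$ takes the values $\pm1$ alternately at $k+1$ points.

For a polynomial $p$ of degree at most $k$, put $Jp(x)=\{p(x)-p(0)\}/x$. In the supremum norm on $[0,1]$, Markov's inequality for polynomials gives $\|Jp\|_\infty\le\|p'\|_\infty\le2k^2\|p\|_\infty$. Define

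$$P=\sum_{l\ge0}(-\tfrac12\gamma)^lJ^{2l}Q/l!.$$

Then $P$ has the same degree and leading coefficient as $Q$, and

$$\|P-Q\|_\infty\le\exp(2\gamma k^4)-1=e^{1/2}-1<1.$$

So $P$ alternates in sign at the same $k+1$ points and has $k$ zeros $a_j$ in $(0,1)$.

Now $J^lQ$ is the polynomial part of $x^{-l}Q(x)$. Hence $P(x)=Q(x)\exp\{-\gamma/(2x^2)\}+O(x^{-1})$ as $x\to\infty$, and

$$-\sum_{r\ge1}\frac{\sum_j(a_j^r-b_j^r)}{r x^r}=\log\frac{P(x)}{Q(x)}=-\frac{\gamma}{2x^2}+O(x^{-k-1}).$$

Comparing coefficients gives the result. □

The third lemma provides the perturbation.

**Lemma 3·3.** *Let $\xi$ be a sum of $2k$ independent zero-mean variables, each at most $1/(25k)$ in absolute value. There is a variable $\eta$, independent of $\xi$ and with $|\eta|\le2k^{1/2}$, such that $\xi+\eta$ has the same first $k$ moments as $Z$.*

*Proof.* Let $M(z)=E(e^{z\xi})$. For complex $z$ with $|z|\le9k^{1/2}$, each of the $2k$ factors of $M$ differs from 1 by at most $|z|^2/(25k)^2$. Thus $|M(z)-1|\le\exp(162/625)-1<\frac12$, and so $|1/M(z)-1|\le1$. By Cauchy's estimate,

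$$1/M(z)=\sum_{r\ge0}c_rz^r,\qquad c_0=1,\qquad|c_r|\le(9k^{1/2})^{-r}.$$

Let $H_r(x)=E(x+\mathrm iZ)^r$ be the Hermite polynomials, and put $p=\sum_{r\le k}c_rH_r$. Minkowski's inequality gives $|H_r(x)|\le(|x|+r^{1/2})^r$. Therefore $|p(x)-1|\le\sum_{r\ge1}3^{-r}=\frac12$ whenever $|x|\le2k^{1/2}$.

Gaussian quadrature for the standard normal distribution with $k+1$ nodes $x_j$ has positive weights $w_j$ and is exact up to degree $2k+1$. The nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $1,\sqrt2,\dots,\sqrt k$. Hence $|x_j|\le2k^{1/2}$.

Let $\eta$ take the value $x_j$ with probability $w_jp(x_j)$. These numbers are positive and sum to $Ep(Z)=1$. For $r\le k$ we have $EH_r(\eta)=E\{p(Z)H_r(Z)\}=r!\,c_r$. It follows that

$$E\exp(z\eta-\tfrac12z^2)=1/M(z)+O(z^{k+1}),$$

and so $E\exp\{z(\xi+\eta)\}=\exp(\frac12z^2)+O(z^{k+1})$. □

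### 3·2. *From a test for normal errors to an estimator for unknown errors*

Here the design $t=(t_1,\dots,t_n)$ is independent of the errors and has any known distribution, possibly degenerate. Write $g(t)$ for the vector of values of $g$. The class $\mathcal G$ need not be convex.

**Lemma 3·4.** *Let $n\ge1000$, $0<\tau\le1$ and $\Delta>0$. Suppose that some test distinguishes $N(0,\tau)$ errors from $N(0,\tau+\Delta)$ errors, with both error probabilities at most $\exp(-8k^3)$ for every $g\in\mathcal G^*$. Then*

$$R_n(\mathcal G,\mathcal F_B)\le CB^2(k^6\Delta/\tau+n^{-1/2}).$$

*Proof.* Note that $k\ge7$ and $e^{-k}\le1/n$. Put

$$u=\tau/101,\qquad d=625k^2B^2\Delta/(\gamma u),$$

so that $d=CB^2k^6\Delta/\tau$. The estimator will be based on $t$ and the smoothed data $Y'=Y+BZ$. The proof has two stages.

*First stage.* Fix $F_0,F_1\in\mathcal F_B$ with $v(F_1)-v(F_0)\ge d$. We show that some test based on $(t,Y')$ distinguishes them with error probabilities at most $2\exp(-2k^2)$, uniformly over $g\in\mathcal G$.

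For $i=0,1$, let $\pi_i$ be a finitely supported prior on $\mathcal G$. Let $P_i$ be the distribution of $(t,Y')$ when $g$ is drawn from $\pi_i$ and the errors from $F_i$, and let $p_i(y\mid t)$ be the conditional density of $Y'$. By the minimax theorem of § 3·1, it suffices to prove that

$$A(P_0,P_1)\le2\exp(-2k^2).\tag{3·5}$$

Define two hypotheses for an enlarged experiment. Under hypothesis $i$, draw a single design $t$. Then draw $U_1,\dots,U_k$ from $p_i(\cdot\mid t)$ and $V_1,\dots,V_k$ from $p_{1-i}(\cdot\mid t)$, all conditionally independently. The minimum of two products of nonnegative factors is at least the product of the minima. By Jensen's inequality, the affinity $A^*$ between the two hypotheses therefore satisfies

$$A^*\ge E\Big[\Big\{\int\min(p_0,p_1)\,dy\Big\}^{2k}\Big]\ge A(P_0,P_1)^{2k}.\tag{3·6}$$

We bound $A^*$ from above by constructing a test. Define $\lambda>0$ by

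$$\lambda^2\gamma\{v(F_1)-v(F_0)\}=\Delta.$$

The choice of $d$ ensures that $\lambda B\le u^{1/2}/(25k)$. With the weights of Lemma 3·2, let

$$\xi_i=\lambda u^{-1/2}\sum_{j=1}^k(a_je_j+b_je_j'),$$

where the $e_j$ have distribution $F_i$, the $e'_j$ have distribution $F_{1-i}$, and all are independent. Each of the $2k$ terms is at most $1/(25k)$ in absolute value. The cumulants $\kappa_r$ satisfy

$$\kappa_r(\xi_1)-\kappa_r(\xi_0)=\lambda^ru^{-r/2}\{\kappa_r(F_1)-\kappa_r(F_0)\}\sum_j(a_j^r-b_j^r).$$

This equals $\Delta/u$ for $r=2$ and zero for every other $r\le k$. In particular, $\Delta/u\le\operatorname{var}(\xi_1)\le1$.

Choose $\eta$ by applying Lemma 3·3 to $\xi_0$. Cumulants add under convolution, so for both $i=0$ and $i=1$ the variable $\xi_i+\eta$ has the first $k$ moments of $N(0,1+i\Delta/u)$. Also $|\xi_i+\eta|\le3k^{1/2}$.

Fix $g_*\in\mathcal G$, let $\boldsymbol\eta$ be a vector of $n$ independent copies of $\eta$, and form

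$$X=\lambda\sum_j(a_jU_j+b_jV_j)+\Big\{1-\lambda\sum_j(a_j+b_j)\Big\}g_*(t)+u^{1/2}\boldsymbol\eta+cZ,$$

where $c^2=100u-\lambda^2B^2\sum_j(a_j^2+b_j^2)>0$. This construction does not require knowledge of $i$. The coefficient of $g_*$ is positive because $2k\lambda<1$.

Under hypothesis $i$, we have $X=h(t)+\varepsilon^*$, where $h$ is a random member of $\mathcal G^*$ and $h$, $t$ and $\varepsilon^*$ are independent. The coordinates of $\varepsilon^*$ are independent copies of

$$10u^{1/2}(W+Z),\qquad W=(\xi_i+\eta)/10.$$

If $W$ were replaced by $W'\sim N\{0,(1+i\Delta/u)/100\}$, they would be exactly $N(0,\tau+i\Delta)$.

The first $k$ moments of $W$ and $W'$ agree. For $r>k$, using $r!\ge(k/e)^r$ and $\{E(Z^r)\}^2\le r!$,

$$\{E(W^r)\}^2/r!\le(9e/100)^r\le4^{-r},\qquad\{E(W'^r)\}^2/r!\le50^{-r}.$$

The sum in (3·4) is therefore at most $\frac43\,4^{-k}\le1/(2n)$. By Lemma 3·1, the given test, applied to $(t,X)$, has error probability at most $\exp(\frac12-4k^3)$ under each hypothesis. Hence $A^*\le4\exp(-4k^3)$, and (3·5) follows from (3·6).

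*Second stage.* Divide $[-1,1]$ into $2n$ intervals of length $1/n$. Classify the members of $\mathcal F_B$ by the intervals containing the moments of $\varepsilon/B$ of orders $2,\dots,k$. Choose one representative from each nonempty class. There are at most $(2n)^{k-1}\le\exp(k^2)$ representatives.

For every pair of representatives whose variances differ by at least $d$, carry out the test of the first stage. Let $\hat\sigma^2$ be the variance of the first representative, in some fixed order, that loses none of its tests. If there is none, set $\hat\sigma^2=0$.

Let $F$ be the true error distribution and $F^*$ its representative. If $F^*$ loses no test, then every representative whose variance differs from $v(F^*)$ by $d$ or more has lost to it. In that case

$$|\hat\sigma^2-v(F)|\le d+B^2/n.$$

If the errors had distribution $F^*$, the probability that $F^*$ loses a test would be at most $2\exp(-k^2)$. To pass to $F$, apply Lemma 3·1 with $BW\sim F$ and $BW'\sim F^*$. The sum in (3·4) is at most $n^{-2}+8/(k+1)!$, which is below $1/(2n)$ because $k\ge7$. Under $F$, the probability that $F^*$ loses a test is thus at most $\{2\exp(1-k^2)\}^{1/2}\le1/n$.

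Both $\hat\sigma^2$ and $v(F)$ lie in $[0,B^2]$. The root mean squared error is therefore at most $d+B^2/n+B^2n^{-1/2}$, as required. □

### 3·3. *Proofs of Theorems 2·1 and 2·2*

Consider first a fixed design, and put $\rho=R_n(\mathcal G^*,\mathcal N)$, $\Delta=8\rho$ and $\tau=1/(200k^3)$. We always have $R_n(\mathcal G,\mathcal F_B)\le B^2$. This gives (2·1) when $\Delta>\tau$ and, by (3·2), when $n<1000$. Assume therefore that $\Delta\le\tau$ and $n\ge1000$.

Take an estimator with root mean squared error at most $2\rho$ over $\mathcal G^*$ and $\mathcal N$. Let $\phi$ be the indicator that it exceeds $1+\frac12\Delta$. By Chebyshev's inequality, for every $g\in\mathcal G^*$,

$$E\phi(g+Z)\le\tfrac14,\qquad E\phi\{g+(1+\Delta)^{1/2}Z\}\ge\tfrac34.\tag{3·7}$$

To make these error probabilities very small, define

$$S(y)=E\phi\{y+(1-\tau)^{1/2}Z\}.$$

The total variation distance between $N(y,s^2I)$ and $N(y',s^2I)$ is at most $|y-y'|/(2\pi s^2)^{1/2}$. Hence $S$ has Lipschitz constant at most $\pi^{-1/2}$. By (3·7), $ES(Y)\le\frac14$ for $N(0,\tau)$ errors and $ES(Y)\ge\frac34$ for $N(0,\tau+\Delta)$ errors.

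Both variances are at most $2\tau$. By (3·3), the test that compares $S(Y)$ with $\frac12$ has error probabilities at most

$$\exp\{-\pi/(64\tau)\}\le\exp(-8k^3).$$

Lemma 3·4 now gives $R_n(\mathcal G,\mathcal F_B)\le CB^2(k^9\rho+n^{-1/2})$. In view of (3·2), this proves (2·1) with $\mathcal G^*$ on the right.

For the random design, put $\Delta=8R_m(\mathcal G,\mathcal N)$. As before we may assume that $n\ge1000$ and $\Delta\le1$. Form $64k^3$ disjoint blocks of $m$ observations. Each block yields a test between the normal variances 1 and $1+\Delta$ with error probabilities at most $\frac14$. The blocks are independent, so by Hoeffding's inequality a majority vote errs with probability at most $\exp(-8k^3)$. Lemma 3·4 with $\tau=1$, together with (3·2), gives the first inequality of Theorem 2·2.

It remains to treat $F\in\mathcal E_{\alpha,s}$, for either kind of design. Let $B=\max(1,s)(8\log n)^{1/\alpha}$, so that $\operatorname{pr}(|\varepsilon|>B)\le2n^{-8}$. Let $\beta$ be the mean of $\varepsilon1(|\varepsilon|\le B)$. By the Cauchy–Schwarz inequality, both $|\beta|$ and $E\{\varepsilon^21(|\varepsilon|>B)\}$ are at most $C_{\alpha,s}n^{-4}$.

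Mix the distribution of $\varepsilon1(|\varepsilon|\le B)$ with an atom at $-B\operatorname{sgn}(\beta)$ of weight $|\beta|/(B+|\beta|)$. The result $F'$ belongs to $\mathcal F_B$. It is within $C_{\alpha,s}n^{-4}$ of $F$ in total variation, and $|v(F')-v(F)|\le C_{\alpha,s}Bn^{-4}$.

Estimators for $\mathcal F_B$ may be confined to $[0,B^2]$. Replacing $F'$ by $F$ then changes their mean squared distance from $v(F')$ by at most $C_{\alpha,s}B^4n^{-3}$. Hence

$$R_n(\mathcal G,\mathcal E_{\alpha,s})\le R_n(\mathcal G,\mathcal F_B)+C_{\alpha,s}n^{-1/2}.$$

The remaining inequalities follow from those already proved and (3·2). □

### 3·4. *Proof of Theorem 2·3*

Put $\rho=R_n(\mathcal G,\mathcal N)$ and $\Delta=8\rho$. If $\Delta>1$ or $\rho(\log n)^2>1$, take $D=I$. Then $0\le\tilde\sigma^2\le|\varepsilon|^2/n$, and the bound is immediate.

Otherwise let $\|\cdot\|$ be the seminorm whose unit ball is the set of points within Euclidean distance $\frac12$ of $\mathcal G$. With $\phi$ as in (3·7), the function $S_0(y)=E\phi(y+Z)$ has Lipschitz constant at most $\frac12$ and is at most $\frac14$ on $\mathcal G$. It is therefore at most $\frac12$ on this unit ball. Since $S_0\le1$ and $ES_0(\Delta^{1/2}Z)\ge\frac34$, the vector $\Delta^{1/2}Z$ lies outside the ball with probability at least $\frac12$. Thus $E\|Z\|\ge\frac12\Delta^{-1/2}$.

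Let $U(z)$ be the gradient of $\|z\|$, which exists almost everywhere. It satisfies $|U|\le2$, $U(z)^{\mathrm T}z=\|z\|$ and $\|U\|_*\le1$, where $\|y\|_*=\sup\{x^{\mathrm T}y:\|x\|\le1\}$. Define

$$D=E\{U(Z)Z^{\mathrm T}\}.$$

This is the Hessian at zero of the convex function $x\mapsto E\|x+Z\|$, so it is symmetric and nonnegative-definite. Using Bessel's inequality for the second bound,

$$\operatorname{tr}(D)=E\|Z\|\ge\tfrac12\Delta^{-1/2},\qquad\operatorname{tr}(D^2)\le E|U(Z)|^2\le4.\tag{3·8}$$

We need Pisier's inequality (Pisier, 1989, Ch. 2). It states that, if $f$ takes values in a normed space of dimension at most $n$, then the root mean square norm of $\sum_iZ_iE\{Z_if(Z)\}$ is at most $C\log(n+1)$ times that of $f(Z)$. Apply this to $U$, in the subspace on which $\|\cdot\|_*$ is finite, to obtain

$$(E\|DZ\|_*^2)^{1/2}\le C\log n.\tag{3·9}$$

For $b\ge1$ write $\varepsilon=\varepsilon'+\varepsilon''$, where $\varepsilon_i'$ is $\varepsilon_i1(|\varepsilon_i|\le b)$ minus its mean. Then $|\varepsilon'_i|\le2b$, $E(\varepsilon_i''^2)\le\mu/b^2$ and $E(\varepsilon_i''^4)\le16\mu$.

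For $h\in\mathcal G$, the vector $x=g-h$ satisfies $\|x\|\le2$ and $x^{\mathrm T}Dx+2x^{\mathrm T}D\varepsilon''\ge-\varepsilon''^{\mathrm T}D\varepsilon''$. Since $h=g$ is allowed in (2·5), it follows that

$$0\le\varepsilon^{\mathrm T}D\varepsilon-\tilde\sigma^2\operatorname{tr}(D)\le4\|D\varepsilon'\|_*+\varepsilon''^{\mathrm T}D\varepsilon''.\tag{3·10}$$

The expectation of a convex function of $\varepsilon'$ does not decrease if each $\varepsilon_i'$ is replaced by $2b\operatorname{sgn}(Z_i)$. The latter is the conditional mean of $(2\pi)^{1/2}bZ_i$ given its sign. By Jensen's inequality and (3·9), therefore, $(E\|D\varepsilon'\|_*^2)^{1/2}\le Cb\log n$.

For any vector $\zeta$ of independent zero-mean variables, $\operatorname{var}(\zeta^{\mathrm T}D\zeta)\le2\operatorname{tr}(D^2)\max_iE(\zeta_i^4)$. Apply this to $\varepsilon$ and $\varepsilon''$, noting that $E(\varepsilon^{\mathrm T}D\varepsilon)=\sigma^2\operatorname{tr}(D)$. From (3·8) and (3·10) we obtain

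$$\{E(\tilde\sigma^2-\sigma^2)^2\}^{1/2}\le C_\mu(\rho^{1/2}b\log n+b^{-2}).$$

The choice $b=\{\rho(\log n)^2\}^{-1/6}$ completes the proof. □

### 3·5. *Verification of the examples*

For (2·3), estimate $\sigma$ by the point of $[1,\sqrt2]$ nearest to $\|Y\|/E\|Z\|$. By the triangle inequality and (3·3), its root mean squared error is at most $(r+\sqrt2\,b)/E\|Z\|$. Squaring multiplies the error by at most $2\sqrt2$.

For (2·4), let $P$ be the distribution of the data when $g=0$ and the errors follow $F$. Let $Q$ be $P$ conditioned on $\mathcal G$. Then $Q$ is also the distribution of the data when $g$ is drawn from $Q$ and there is no noise. Since $A(P,Q)=P(\mathcal G)\ge\frac12$, the bound follows from (3·1).

The lower bounds in examples (a) and (b) are (2·4) with $F$ uniform on $\{-1,1\}$. The upper bound in (a) is (2·3) for the maximum norm. In (b), under normal errors, $n^{-1}\sum\cos(2\pi Y_i)$ has mean $\exp(-2\pi^2\sigma^2)$ and variance at most $1/n$. Inverting this relation over $1\le\sigma^2\le2$ gives the rate $n^{-1/2}$.

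In (c), the upper bound is (2·3) for the norm $\sum|x_i|$, with $r=b=n^{1/2}$. For the lower bound put $q=(4n)^{1/6}$, and let $F$ place probability $\frac12q^{-4}$ at each of $\pm q$ and the remainder at zero. Then $E(\varepsilon^4)=1$ and $E\sum|\varepsilon_i|=\frac12n^{1/2}$. By Markov's inequality the error vector lies in $\mathcal G$ with probability at least $\frac12$, so (2·4) applies with $v(F)=(4n)^{-1/3}$.
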